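\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\def\bR{\mathbb R}\def\bC{\mathbb C}\def\bE{\mathbb E}\def\bP{\mathbb P}
\def\bM{\mathbf M}\def\cE{\mathcal E}\def\cF{\mathcal F}\def\cC{\mathcal C}
\def\cH{\mathcal H}\def\cB{\mathcal B}\def\cP{\mathcal P}\def\cA{\mathcal A}
\def\1{\mathbf 1}\def\dimh{\dim_{\rm H}}\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\sinc}{sinc}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{On the probability of no eigenvalue collision for large matrix-valued Gaussian processes}
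\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $d\times d$ real symmetric and complex Hermitian Gaussian fields on a fixed compact interval. The entries are assumed equivalent in law to a stationary field with a power-law spectral density of indices $H_1,\dots,H_N$, as is fractional Brownian motion away from the origin. Suppose that $Q=\sum_j1/H_j$ exceeds the threshold for the collision of $k$ eigenvalues and that the mean is not too large. We prove that, as $d\to\infty$, the probability of no such collision is $\exp(-\Theta(d^{\gamma}))$, where $\gamma=(3Q+2)/(Q+2)\in(2,3)$. Conditionally on no collision, the root mean square eigenvalue has order $d^{Q/(Q+2)}$, which is much larger than $\sqrt d$.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background and the main results}

This paper starts from the work of Song, Xiao and Yuan \cite{SXY}, who determined when $k$ eigenvalues of a matrix-valued Gaussian field coincide with positive probability. We ask how close to one this probability is.

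Let $I\subset\bR_+^N$ be a compact interval with non-empty interior, and let $\xi$ be a continuous centered Gaussian field on $I$. Take independent copies $\xi_{i,j},\eta_{i,j}$ of $\xi$. For $\beta\in\{1,2\}$, let $X(t)$ be the self-adjoint $d\times d$ matrix with
\[
X_{i,i}=\sqrt2\,\xi_{i,i},\qquad X_{i,j}=\xi_{i,j}+\iota\1_{[\beta=2]}\eta_{i,j}\quad(i<j),
\]
where $\iota=\sqrt{-1}$. Let $A$ be a deterministic self-adjoint matrix, real if $\beta=1$, and let $\lambda_1(t)\le\dots\le\lambda_d(t)$ be the eigenvalues of
\[
Y(t)=A+X(t).
\]
For $2\le k\le d$, the set of $k$-fold collision times is
\[
\cC_k=\{t\in I:\ \lambda_{i+1}(t)=\dots=\lambda_{i+k}(t)\text{ for some }0\le i\le d-k\}.
\]
Fix $0<H_1\le\dots\le H_N<1$ and put
\[
\rho(x)=\max_j|x_j|^{H_j},\qquad Q=\sum_{j=1}^N\frac1{H_j},\qquad \kappa=k-1+\frac{\beta k(k-1)}2 .
\]
Thus $\kappa=(k+2)(k-1)/2$ in the real case and $\kappa=k^2-1$ in the complex case. The hypotheses of \cite{SXY} are that, for $s,t\in I$,
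\begin{enumerate}
\item[(A1)] $\bE\xi(t)^2\ge c$ and $c\rho(s-t)^2\le\bE(\xi(s)-\xi(t))^2\le C\rho(s-t)^2$;
\item[(A2)] $\Var(\xi(t)\mid\xi(s))\ge c\rho(s-t)^2$.
\end{enumerate}

Dyson's Brownian motion \cite{Dyson} has no collisions. Nualart and P\'erez-Abreu \cite{NP} extended this to symmetric fractional Brownian matrices with $H>1/2$. Jaramillo and Nualart \cite{JN} found the threshold $Q=\beta+1$ for $k=2$. They also showed that, in the colliding regime, a one-parameter fractional Brownian matrix with $A=0$ almost surely has a collision somewhere in $(0,\infty)$. For general $k$ it is proved in \cite{SXY} that $\cC_k$ is almost surely empty if $Q<\kappa$. If $Q>\kappa$, it is proved there that $\dimh\cC_k\le\Delta$ almost surely, with equality with positive probability, where
\begin{equation}\label{e:Delta}
\Delta=\min_{1\le\ell\le N}\Big\{\sum_{j=1}^{\ell}\frac{H_\ell}{H_j}+N-\ell-\kappa H_\ell\Big\}>0 .
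\end{equation}
Under somewhat stronger hypotheses, Lee, Song, Xiao and Yuan \cite{LSXY} excluded collisions when $Q=\kappa$. Yuan \cite{Yuan} treated several simultaneous multiple eigenvalues, and singular values.

In these works $d$ is fixed. Their lower bounds come from the hitting estimates of Bierm\'e, Lacaux and Xiao \cite{BLX}, whose constants depend on the dimension. We know of no earlier result showing that the collision probability on $I$ tends to one as $d\to\infty$. We prove this, and find the exact order of the logarithm of the complementary probability, under the following condition.
\begin{enumerate}
\item[(S)] The law of $\xi$ on $C(I)$ is equivalent to that of a centered stationary Gaussian field whose covariance is $\int_{\bR^N}\cos\langle s-t,\omega\rangle f(\omega)\,d\omega$, where $f$ is even and
\begin{equation}\label{e:f}
c\,(1+\rho(\omega))^{-Q-2}\le f(\omega)\le C\,(1+\rho(\omega))^{-Q-2},\qquad\omega\in\bR^N.
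\end{equation}
\end{enumerate}
When $0\notin I$, condition (S) holds for fractional Brownian motion and for its anisotropic analogues with stationary increments (Lemma \ref{l:fbm}). Write $\|\cdot\|$ for the Frobenius norm and set
\[
\gamma=\frac{3Q+2}{Q+2}.
\]
If $Q>\kappa$, then $Q>2$, and so $2<\gamma<3$.

\begin{theorem}\label{t:main}
Assume (S). Let $\beta\in\{1,2\}$ and $k\ge2$ satisfy $Q>\kappa$, and let $K>0$. There are positive constants $c,C,d_0$ such that the following hold for all $d\ge d_0$ and all $A$ with $\|A\|^2\le Kd^\gamma$.
\begin{enumerate}
\item[(i)] $e^{-Cd^\gamma}\le\bP(\cC_2=\emptyset)\le\bP(\cC_k=\emptyset)\le e^{-cd^\gamma}$.
\item[(ii)] $e^{-Cd^\gamma}\le\bP(\dimh\cC_k\ne\Delta)\le e^{-cd^\gamma}$.
\item[(iii)] Conditionally on $\cC_k=\emptyset$, with probability at least $1-e^{-d^\gamma}$,
\[
c\,d^{2Q/(Q+2)}\le\int_I\frac1d\sum_{i=1}^d\lambda_i(t)^2\,dt\le C\,d^{2Q/(Q+2)}.
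\]
\end{enumerate}
\end{theorem}

So under (S) the words ``with positive probability'' in \cite[Theorems 1.1 and 1.2]{SXY} can be replaced by ``with probability at least $1-e^{-cd^\gamma}$'', and only the constant $c$ can be improved. The speed $d^\gamma$ depends on neither $k$ nor $\beta$, and it exceeds the number of entries of the matrix. For $A=0$, the unconditioned mean of the integral in (iii) has order $d$. Part (iii) therefore says that forbidding collisions inflates the spectrum by a power of $d$. This is a spectral form of entropic repulsion; compare \cite{BDZ}.

\begin{corollary}
Let $\xi$ be an $N$-parameter fractional Brownian motion of index $H$, with $N>\kappa H$, $0\notin I$ and $A=0$. Then, as $d\to\infty$,
\[
-\log\bP(\cC_k=\emptyset)\asymp-\log\bP(\dimh\cC_k\ne N-\kappa H)\asymp d^{(3N+2H)/(N+2H)} .
\]
\end{corollary}

The lower bounds in Theorem \ref{t:main} come from a small ball estimate for the spectrum. Let $D_g=\operatorname{diag}(g,2g,\dots,dg)$.

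\begin{theorem}\label{t:small}
Let $\xi$ be stationary with a spectral density satisfying \eqref{e:f}, and let $Q>2$ and $\beta\in\{1,2\}$. There is a constant $C$ such that, for all $d\ge2$ and $0<g\le1$, the choice $A=D_g$ gives
\[
\bP\big(|\lambda_i(t)-gi|\le g/4\ \text{ for all }t\in I\text{ and }1\le i\le d\big)\ge\exp(-Cdg^{-Q}).
\]
\end{theorem}

The point is the factor $d$. Confining every entry to a window of width $g$ would cost $d^2g^{-Q}$ in the exponent. Moving the mean to $D_g$ costs $d^3g^2$, and balancing this against $dg^{-Q}$ gives $g=d^{-2/(Q+2)}$ and the speed $d^\gamma$.

Some condition beyond (A1) and (A2) is needed for Theorem \ref{t:main}.

\begin{proposition}\label{p:example}
For every $I$ and $H_1,\dots,H_N$ there is a field satisfying (A1) and (A2) for which, with $A=0$, one has $\bP(\cC_2=\emptyset)\ge\exp(-Cd^2\log d)$ for all $d\ge2$.
\end{proposition}

Both theorems are proved by revealing the field one frequency scale at a time. For Theorem \ref{t:small}, we absorb most of the noise into a rotation of the eigenvectors, which leaves the spectrum fixed. What remains is a band matrix in the rotating frame, and we cancel it by an adapted drift. The splitting of matrix Brownian motion along an isospectral orbit was used for another purpose by Huang, Inauen and Menon \cite{HIM}. The entropy bound for adapted drifts goes back to F\"ollmer; see \cite{Lehec}.

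For the upper bounds, we show that a smoothed count of near-collisions is a submartingale in the scale, and that its square root is a Lipschitz function of each new layer of noise. The first fact comes from comparing a cluster of Dyson particles with a Bessel process, an idea used by C\'epa and L\'epingle \cite{CL}.

\begin{remark}
The order of the bound on $\|A\|$ cannot be relaxed. If $A=D_g$ with $d^{-2/(Q+2)}\ll g\le1$, then Theorem \ref{t:small} and Lemma \ref{l:change} give $-\log\bP(\cC_2=\emptyset)=o(d^\gamma)$. We do not know whether $d^{-\gamma}\log\bP(\cC_k=\emptyset)$ converges when $A=0$.
\end{remark}

\subsection{Notations and preliminaries}\label{s:prelim}

The constants $c,C,d_0$ may change from line to line. They may depend on the law of $\xi$, on $I,k,\beta,K$, and on exponents of moments and orders of derivatives. They never depend on $d$, $g$, $A$, $t$ or the scale $n$. Constants that may depend on $d$ are written $C_d$.

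Let $\bM$ be the real Hilbert space of real symmetric ($\beta=1$) or Hermitian ($\beta=2$) $d\times d$ matrices, with the Frobenius norm. Let $\cE$ be its standard orthonormal basis. It consists of the matrices $e_{ii}$, $(e_{ij}+e_{ji})/\sqrt2$ and, if $\beta=2$, $\iota(e_{ij}-e_{ji})/\sqrt2$, for $i<j$. The coordinates of $X$ in this basis are independent copies of $\sqrt2\,\xi$. We write $\|M\|_p$ for the Schatten norms and, for a random matrix,
\[
\nn M_p=\big(d^{-1}\bE\|M\|_p^p\big)^{1/p},\qquad \nn M_\infty=\operatorname*{ess\,sup}\|M\|_\infty .
\]
Both families of norms satisfy H\"older's inequality.

Until the proof of Theorem \ref{t:main} at the end of Section \ref{s:upper}, the field $\xi$ is stationary on $\bR^N$. We absorb the factor $\sqrt2$ into $f$, so that each coordinate of $X$ has spectral density $f$. For $n\ge0$ put
\[
\eps_n=2^{-n},\qquad\cB_n=\{\rho\le2^n\}=\prod_j[-2^{n/H_j},2^{n/H_j}],\qquad
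f_n=f\,\frac{\eps_n^{Q+2}\1_{\cB_n}}{\sum_{l\ge0}\eps_l^{Q+2}\1_{\cB_l}} .
\]
Then $f=\sum_nf_n$, and \eqref{e:f} gives
\begin{equation}\label{e:fn}
f_n\asymp\eps_n^{Q+2}\1_{\cB_n},\qquad v_n:=\int f_n\asymp\eps_n^2,\qquad\int\omega_j^{2q}f_n(\omega)\,d\omega\le C\eps_n^2\,2^{2qn/H_j}.
\end{equation}
Accordingly $X=\sum_nX_n$, where the layers $X_n$ are independent smooth fields whose coordinates are independent with spectral density $f_n$. Dudley's bound gives $\bE\sup_I\|X_n\|\le C_d\eps_n\sqrt{n+1}$, so the series converges uniformly on $I$ almost surely. The Cameron--Martin space $\cH_n$ of $X_n$ consists of the $h\in L^2(\bR^N;\bM)$ whose Fourier transform is supported in $\cB_n$, and
\begin{equation}\label{e:CM}
\|h\|_{\cH_n}^2\asymp\eps_n^{-Q-2}\|h\|^2_{L^2(\bR^N)} .
\end{equation}

We interpolate the layers by a field $W(s,t)$, $s\ge0$, with $W(0,\cdot)=0$ and independent increments in $s$. For $n\le s\le s'\le n+1$, the increment $W(s',\cdot)-W(s,\cdot)$ has the law of $\sqrt{s'-s}\,X_n$, and $W(n+1,\cdot)-W(n,\cdot)=X_n$. Let $(\cF_s)$ be the filtration of $W$.

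\section{The lower bound: proof of Theorem \ref{t:small}}\label{s:lower}

We begin with two estimates that do not depend on $d$. For a Schur multiplier $T:(M_{ij})\mapsto(m_{ij}M_{ij})$, put
\[
|T|^2=\max\Big\{\max_i\sum_j|m_{ij}|^2,\ \max_j\sum_i|m_{ij}|^2\Big\}.
\]

\begin{lemma}\label{l:schur}
Let $2\le p\le\infty$ and $1/p=\sum_{i=1}^41/p_i$, with $p_i\in[p,\infty]$. For $d\times d$ matrices $P_1,\dots,P_4$, put $\Phi(E)=P_1T(P_2EP_3)P_4$. Then
\[
\max\Big\{\Big\|\sum_{E\in\cE}\Phi(E)\Phi(E)^*\Big\|_{p/2},\ \Big\|\sum_{E\in\cE}\Phi(E)^*\Phi(E)\Big\|_{p/2}\Big\}\le|T|^2\prod_{i=1}^4\|P_i\|_{p_i}^2 .
\]
\end{lemma}

\begin{proof}
First let $p=2$, so that both norms equal $\sum_E\|\Phi(E)\|^2$. The family $\cE$ is orthonormal in the complex space $\bC^{d\times d}$. Hence the sum can only increase if $\cE$ is replaced by an orthonormal basis of that space. Let $s_{i,a}$ be the singular values of $P_i$. Taking singular value decompositions, and the basis formed from the singular vectors of $P_2$ and $P_3$, we obtain
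\[
\sum_{E\in\cE}\|\Phi(E)\|^2\le\sum_{a,b,c,e}s_{1,a}^2s_{2,b}^2s_{3,c}^2s_{4,e}^2\,w_{abce},\qquad
w_{abce}=\Big|\sum_{i,j}\overline{x_a(i)}\,y_b(i)\,m_{ij}\,\overline{z_c(j)}\,u_e(j)\Big|^2,
\]
where $(x_a),(y_b),(z_c),(u_e)$ are orthonormal bases of $\bC^d$. By Parseval's identity,
\[
\sum_{b,c}w_{abce}=\sum_{i,j}|x_a(i)|^2|m_{ij}|^2|u_e(j)|^2 .
\]
Summing this over $a$ or over $e$ gives at most $|T|^2$. The pair $(b,c)$ plays the same role as $(a,e)$. So the sum of $w$ over any three indices is at most $|T|^2$, and H\"older's inequality for the weights $w$, with exponents $p_i/2$, proves the claim.

For general $p$, let $r$ be conjugate to $p/2$ and let $S\ge0$ have $\|S\|_r=1$. Then $\tr(S\sum_E\Phi(E)\Phi(E)^*)=\sum_E\|S^{1/2}\Phi(E)\|^2$. Apply the case $p=2$ with $S^{1/2}P_1$ in place of $P_1$, and with $1/p_1+1/2-1/p$ in place of $1/p_1$. Duality gives the first bound. The second follows in the same way from $P_4S^{1/2}$.
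\end{proof}

The next lemma combines this with a simple case of the noncommutative Burkholder--Gundy inequality \cite{PX}.

\begin{lemma}\label{l:BG}
Let $p$ be an even integer, and let the $p_i$ be as above. Let $B$ be a standard Brownian motion in $\bM$, let $T_s$ be deterministic multipliers, and let $P_i(s)$ be predictable. Suppose that $|T_s|$ and all moments of the $P_i(s)$ are locally bounded. Then $M_s=\int_0^sP_1T(P_2\,dB\,P_3)P_4$ satisfies
\[
\nn{M_s}_p^2\le(p-1)\int_0^s|T_x|^2\prod_{i=1}^4\nn{P_i(x)}_{p_i}^2\,dx .
\]
\end{lemma}

\begin{proof}
Write $\widetilde M=\left(\begin{smallmatrix}0&M\\M^*&0\end{smallmatrix}\right)$, and define $\widetilde\Phi(E)$ likewise. It\^o's formula gives
\[
\frac d{ds}\bE\tr\widetilde M^p=\frac p2\sum_{E}\sum_{l=0}^{p-2}\bE\tr\big(\widetilde M^l\widetilde\Phi(E)\widetilde M^{p-2-l}\widetilde\Phi(E)\big)
\le\frac{p(p-1)}2\,\bE\tr\Big(\widetilde M^{p-2}\sum_E\widetilde\Phi(E)^2\Big).
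\]
For the inequality, diagonalize $\widetilde M$ and use $|x^ly^{p-2-l}|+|y^lx^{p-2-l}|\le x^{p-2}+y^{p-2}$. By H\"older's inequality and Lemma \ref{l:schur}, the function $y(s)=\nn{M_s}_p^p$ satisfies
\[
y'\le\frac{p(p-1)}2\,y^{1-2/p}\,|T_s|^2\prod_i\nn{P_i(s)}_{p_i}^2 .
\]
Integrating this proves the lemma.
\end{proof}

Now fix $g\in(0,1]$ and write $D=D_g$. At scale $n$ we use the bandwidth $b_n$ and two related quantities:
\[
b_n=\max\{1,(\eps_n/g)^{(Q+2)/2}\},\qquad a_n=\frac{\eps_n}{g\sqrt{b_n}},\qquad r_n=\eps_n\sqrt{b_n}.
\]
Then $a_n=(g/\eps_n)^{(Q-2)/4}$ if $\eps_n\ge g$, and $a_n=\eps_n/g$ otherwise. Since $Q>2$,
\begin{equation}\label{e:an}
a_n\le1,\qquad\sum_na_n^2\le C,\qquad\eps_n^2/g=a_nr_n\le r_n .
\end{equation}
Define two Schur multipliers by
\[
(\Pi_nM)_{ij}=\1_{[|i-j|<b_n]}M_{ij},\qquad(\Lambda_nM)_{ij}=\1_{[|i-j|\ge b_n]}\frac{M_{ij}}{g(j-i)},
\]
with $(\Lambda_nM)_{ii}=0$. The map $\Lambda_n$ sends $\bM$ to skew-adjoint matrices, and
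\begin{equation}\label{e:comm}
[\Lambda_nM,D]=M-\Pi_nM,\qquad\eps_n|\Lambda_n|\le2a_n,\qquad\eps_n|\Pi_n|\le2r_n .
\end{equation}

A layer $X_n$ has normalized Schatten norms of order $\eps_n\sqrt d$. The next lemma shows that it can be absorbed into a rotation, up to a remainder of order $r_n$.

\begin{lemma}\label{l:flow}
There are smooth random fields $Z_n,R_n:\bR^N\to\bM$ such that $Z_n(t)$ has the same eigenvalues as $D$, the field $R_n$ is $\cF_{n+1}$-measurable, and
\begin{equation}\label{e:ZR}
D+\sum_{n<l}X_n=Z_l+\sum_{n<l}R_n,\qquad l\ge0 .
\end{equation}
Moreover, for all $p<\infty$, $q\ge0$ and $1\le j\le N$,
\begin{equation}\label{e:R}
\nn{\partial_j^qR_n(t)}_p\le Cr_n2^{qn/H_j}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the flow.} For each $t$, solve the Stratonovich equation in $s$
\[
dU=U\Lambda_n(U^*\circ dW\,U)\quad\text{on }[n,n+1],\qquad U(0,t)=\mathrm{Id}.
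\]
Its vector fields are tangent to the orthogonal or unitary group, so the solution exists for all $s$ and stays in that group. The noise is smooth in $t$. Hence $U$ has a version that is smooth in $t$, whose derivatives have locally bounded moments and satisfy the differentiated equation \cite[Section 4.6]{Kunita}.

For an element $E\in\cE$ supported on the pair $i<j$, direct calculation gives $[\Lambda_nE,E]=(e_{ii}-e_{jj})/(g(j-i))$ if $j-i\ge b_n$. For all other $E\in\cE$ we have $\Lambda_nE=0$. Therefore
\[
J_n:=\frac{v_n}2\sum_{E\in\cE}[\Lambda_nE,E]\quad\text{is diagonal, with}\quad(J_n)_{ii}=\frac{\beta v_n}{2g}\sum_{j:\,|j-i|\ge b_n}\frac1{j-i}.
\]
Put also $\Gamma_n=v_n\sum_E(\Lambda_nE)^2$. These two sums are unchanged when $\cE$ is replaced by the orthonormal basis $U^*\cE U$. The It\^o correction in the equation for $U$ is thus $\frac12U\Gamma_n-U\Lambda_n(J_n)$. Since $\Lambda_n(J_n)=0$, the It\^o form is
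\begin{equation}\label{e:ito}
dU=U\Lambda_n(U^*dW\,U)+\tfrac12U\Gamma_n\,ds .
\end{equation}

Lemma \ref{l:schur} with $p=\infty$ gives $\|\Gamma_n\|_\infty\le Ca_n^2$. In the sum for $(J_n)_{ii}$, the terms $j=i\pm l$ cancel whenever both are present. So
\[
|(J_n)_{ii}|\le C\frac{\eps_n^2}g\Big(1+\log\frac d{\min\{i,d+1-i\}}\Big),
\]
and \eqref{e:an} gives $\nn{J_n}_p\le Cr_n$ for every $p<\infty$.

Let $Z=UDU^*$. By \eqref{e:ito} and \eqref{e:comm},
\begin{align*}
dZ&=U[\Lambda_n(U^*dW\,U),D]U^*+\frac{v_n}2U\sum_E[\Lambda_nE,[\Lambda_nE,D]]\,U^*ds\\
&=dW-U\Pi_n(U^*dW\,U)U^*+UJ_nU^*ds .
\end{align*}
Thus \eqref{e:ZR} holds with $Z_n=Z(n,\cdot)$ and
\begin{equation}\label{e:defR}
R_n=\int_n^{n+1}U\Pi_n(U^*dW\,U)U^*-\int_n^{n+1}UJ_nU^*\,ds .
\end{equation}

\emph{Step 2: derivatives.} Fix $j,n,t$, and write $\partial=\partial_j$ and $L=2^{n/H_j}$. We show by induction on $q$ that, for all even $p$,
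\begin{equation}\label{e:dU}
\nn{\partial^qU(s,t)}_p\le CL^q,\qquad0\le s\le n+1 .
\end{equation}
The case $q=0$ is clear, so let $q\ge1$. On $[l,l+1]$ with $l\le n$, differentiating \eqref{e:ito} gives the drift $\frac12\partial^qU\,\Gamma_l\,ds$ and a bounded number of terms
\[
\partial^{q_1}U\,\Lambda_l\big(\partial^{q_2}U^*\,d(\partial^{q_0}W)\,\partial^{q_3}U\big),\qquad q_0+q_1+q_2+q_3=q .
\]
By \eqref{e:fn}, $\partial^{q_0}W(\cdot,t)$ is a Brownian motion in $\bM$ on $[l,l+1]$, with variance rate at most $C\eps_l^2L^{2q_0}$.

We apply Lemma \ref{l:BG} to each term, with $P_4=\mathrm{Id}$. If one of $q_1,q_2,q_3$ equals $q$, we give that factor the exponent $p$ and the unitary factors the exponent $\infty$. Otherwise we give the three factors the exponent $3p$ and use the induction hypothesis. For $y(s)=\nn{\partial^qU(s,t)}_p$ we obtain
\[
y(s)^2\le C\int_0^sa_{\lfloor x\rfloor}^2\big(y(x)^2+L^{2q}\big)dx+C\Big(\int_0^sa_{\lfloor x\rfloor}^2\,y(x)\,dx\Big)^2 .
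\]
By \eqref{e:an} and the Cauchy--Schwarz inequality, the last term is at most a constant times the first. Gronwall's lemma and \eqref{e:an} give \eqref{e:dU}.

Finally, differentiate \eqref{e:defR}. Use Lemma \ref{l:BG} with all exponents equal to $4p$ for the stochastic integral, and H\"older's inequality for the other integral. Then \eqref{e:dU} and the bounds $\eps_n|\Pi_n|\le2r_n$ and $\nn{J_n}_{3p}\le Cr_n$ give \eqref{e:R}.
\end{proof}

We will cancel all of $R_n$ at the scales $\eps_n\ge g$, and only the unusually large eigenvalues of $R_n$ at the finer scales. Fix a real $\theta\in C_c^\infty(\bR^N)$ equal to $1$ on $I$. Fix a real $\varphi\in C_c^\infty(\bR)$ with $|\varphi|\le1$ and $\varphi(x)=x$ for $|x|\le1/2$. Put $\tau_n=\sqrt{g\eps_n}/16$ and
\[
u_n=\begin{cases}\theta R_n,&\eps_n\ge g,\\ \theta\,\big(R_n-\tau_n\varphi(R_n/\tau_n)\big),&\eps_n<g,\end{cases}
\qquad
\sigma_n^2=\begin{cases}\eps_n^2(\eps_n/g)^{(Q+2)/2},&\eps_n\ge g,\\ \eps_n^2(\eps_n/g)^{Q+1},&\eps_n<g.\end{cases}
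\]
Summing geometric series, and using $Q>2$ again, we get
\begin{equation}\label{e:sums}
\sum_{n:\,\eps_n<g}\tau_n\le\frac g4,\qquad\sum_n\eps_n^{-Q-2}\sigma_n^2\le Cg^{-Q}.
\end{equation}
Let $\cP_l$ be the Fourier projection of $L^2(\bR^N;\bM)$ onto the frequencies in $\cB_l$. Fix an integer $m>Q+2$.

\begin{lemma}\label{l:u}
For $l\ge n$,
\[
\bE\|u_n\|_{L^2}^2\le Cd\sigma_n^2,\qquad\bE\|(1-\cP_l)u_n\|_{L^2}^2\le Cd\sigma_n^2\,2^{-m(l-n)} .
\]
\end{lemma}

\begin{proof}
Plancherel's theorem gives
\begin{equation}\label{e:tail}
\|(1-\cP_l)u\|_{L^2}^2\le\sum_j2^{-2ml/H_j}\|\partial_j^mu\|_{L^2}^2 .
\end{equation}
If $\eps_n\ge g$, then $\sigma_n=r_n$, and the lemma follows from \eqref{e:R} and $H_j<1$.

Let $\eps_n<g$, so that $r_n=\eps_n$. Put $M=R_n/\tau_n$ and $\delta=\eps_n/\tau_n=16\sqrt{\eps_n/g}\le16$. By \eqref{e:R}, $\nn{\partial_j^qM}_p\le C\delta\,2^{qn/H_j}$ for all finite $p$. Since $|x-\varphi(x)|\le C|x|^{2Q+4}$,
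\begin{equation}\label{e:u1}
\bE\|u_n\|_{L^2}^2\le Cd\tau_n^2\delta^{4Q+8}.
\end{equation}
Next write $\varphi(M)=\int\psi(y)e^{\iota yM}dy$ with a Schwartz function $\psi$, and iterate Duhamel's formula
\[
\partial e^{\iota yM}=\iota y\int_0^1e^{\iota xyM}(\partial M)e^{\iota(1-x)yM}dx .
\]
Each term of $\partial_j^qe^{\iota yM}$ is an integral of a product of unitary matrices and of derivatives of $M$ of total order $q$. Its coefficient is at most $C(1+|y|)^q$. H\"older's inequality therefore gives $\nn{\partial_j^q\varphi(M)}_2\le C2^{qn/H_j}$. By \eqref{e:tail},
\begin{equation}\label{e:u2}
\bE\|(1-\cP_l)u_n\|_{L^2}^2\le Cd\tau_n^2\,2^{-2m(l-n)}.
\end{equation}
Now $\tau_n^2\delta^{2Q+4}\le C\sigma_n^2$. So \eqref{e:u1} gives the first claim, and the geometric mean of \eqref{e:u1} and \eqref{e:u2} gives the second.
\end{proof}

It remains to realize $-\sum_nu_n$ as an adapted drift.

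\begin{proof}[Proof of Theorem \ref{t:small}]
Put $h_0=0$ and, for $l\ge1$,
\[
h_l=-\cP_lu_{l-1}-\sum_{n\le l-2}(\cP_l-\cP_{l-1})u_n .
\]
Then $h_l$ is $\cF_l$-measurable and belongs to $\cH_l$. By \eqref{e:CM} and Lemma \ref{l:u},
\[
\big(\bE\|h_l\|_{\cH_l}^2\big)^{1/2}\le C\sqrt d\sum_{n<l}\eps_n^{-(Q+2)/2}\sigma_n\,2^{-(m-Q-2)(l-n)/2}.
\]
Young's convolution inequality and \eqref{e:sums} give
\begin{equation}\label{e:cost}
\sum_l\bE\|h_l\|_{\cH_l}^2\le Cdg^{-Q}.
\end{equation}
The drifts telescope: $\sum_{n\le l}h_n=-\cP_l\sum_{n<l}u_n$. Also $\sum_n\|u_n\|_{L^2}<\infty$ almost surely, by Lemma \ref{l:u}. Hence $\sum_nh_n=-\sum_nu_n$ in $L^2$ almost surely.

Let $\cA$ be the closed set of $y\in L^2(I;\bM)$ such that, for almost every $t$ and every $i$, the $i$-th eigenvalue of $y(t)$ is within $g/4$ of $gi$. By \eqref{e:ZR}, on $I$ we have
\[
D+\sum_{n<l}(X_n-u_n)=Z_l+\sum_{n<l:\ \eps_n<g}\tau_n\varphi(R_n/\tau_n).
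\]
The last sum has operator norm at most $g/4$, by \eqref{e:sums}. So the left side belongs to $\cA$ by Weyl's inequality. Letting $l\to\infty$, we find that $D+\sum_n(X_n+h_n)\in\cA$ almost surely.

Lemma \ref{l:drift} and \eqref{e:cost} now give $\bP(D+X\in\cA)\ge\exp(-Cdg^{-Q})$. Since $X$ is continuous, the eigenvalue bounds hold on this event for every $t\in I$.
\end{proof}

\section{The upper bound: proof of Theorem \ref{t:main}}\label{s:upper}

Throughout this section $Q>\kappa$. For $M\in\bM$ with eigenvalues $\mu_1\le\dots\le\mu_d$, and for $0\le i\le d-k$ and $v>0$, define
\[
w_i(M)=\min_{x\in\bR}\Big(\sum_{j=i+1}^{i+k}(\mu_j-x)^2\Big)^{1/2},\qquad\Psi_v(M)=v^{-\kappa/2}\sum_{i=0}^{d-k}e^{-w_i(M)^2/(2v)} .
\]
Thus $\Psi_v$ is a normalized count of the clusters of $k$ eigenvalues of width about $\sqrt v$. The Hoffman--Wielandt inequality gives
\begin{equation}\label{e:HW}
\sum_i|w_i(M)-w_i(M')|^2\le k\|M-M'\|^2 .
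\end{equation}
Let $G$ be a standard Gaussian vector in $\bM$. The lower bound in the next lemma has constant exactly one, whatever $d$ is.

\begin{lemma}\label{l:Psi}
For all $M\in\bM$, $v>0$ and $\tau\ge0$,
\[
\Psi_{v+\tau}(M)\le\bE\,\Psi_v(M+\sqrt\tau\,G)\le C_d\,(v+\tau)^{-\kappa/2}.
\]
\end{lemma}

\begin{proof}
For the first inequality we may assume, by continuity, that $M$ has simple spectrum. Let $B$ be a standard Brownian motion in $\bM$. The eigenvalues of $M+B_s$ remain distinct and satisfy
\[
d\mu_j=d\zeta_j+\frac\beta2\sum_{l\ne j}\frac{ds}{\mu_j-\mu_l}
\]
with independent standard Brownian motions $\zeta_j$ \cite[Section 4.3]{AGZ}. Let $J=\{i+1,\dots,i+k\}$, let $\bar\mu$ be the mean of the $\mu_j$ with $j\in J$, and let $V=\sum_{j\in J}(\mu_j-\bar\mu)^2=w_i^2$. By It\^o's formula, $V$ has quadratic variation $4V\,ds$ and drift
\[
k-1+\beta\sum_{j\in J}\sum_{l\ne j}\frac{\mu_j-\bar\mu}{\mu_j-\mu_l}.
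\]
The terms with $l\in J$ add up to $k(k-1)/2$. For $l\notin J$, the function $x\mapsto1/(x-\mu_l)$ is decreasing on $[\mu_{i+1},\mu_{i+k}]$, so
\[
\sum_{j\in J}\frac{\mu_j-\bar\mu}{\mu_j-\mu_l}=\sum_{j\in J}(\mu_j-\bar\mu)\Big(\frac1{\mu_j-\mu_l}-\frac1{\bar\mu-\mu_l}\Big)\le0 .
\]
Hence the drift of $V$ is at most $\kappa$. The function
\[
F(s,x)=(v+\tau-s)^{-\kappa/2}\exp\Big(-\frac x{2(v+\tau-s)}\Big)
\]
is bounded on $[0,\tau]\times\bR_+$, is decreasing in $x$, and solves $\partial_sF+2x\,\partial_x^2F+\kappa\,\partial_xF=0$. So $F(s,V_s)$ is a submartingale. Compare its expectations at times $0$ and $\tau$, and sum over $i$.

The second inequality is trivial for $\tau\le v$. Otherwise let $\Sigma\subset\bM$ be the set of matrices with an eigenvalue of multiplicity at least $k$. Then $w_i(M')\ge\dist(M',\Sigma)$ for every $M'\in\bM$. Lemma \ref{l:tube} gives
\[
\bE\,e^{-w_i(M+\sqrt\tau G)^2/(2v)}\le C_d\int_0^\infty\Big(\frac x{\sqrt\tau}\Big)^\kappa\frac xv\,e^{-x^2/(2v)}dx\le C_d\,(v/\tau)^{\kappa/2},
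\]
which proves the claim.
\end{proof}

Define the truncated field, the variance still to be revealed, and a random measure on $I$ by
\[
Y_n=A+\sum_{l<n}X_l,\qquad V_n=\sum_{l\ge n}v_l\asymp\eps_n^2,\qquad\nu_n(dt)=\Psi_{V_n}(Y_n(t))\,dt .
\]
Put $S_n=\nu_n(I)^{1/2}$. The next lemma says that $S_n$ is very unlikely to decrease much.

\begin{lemma}\label{l:mass}
For all $n_0\ge0$ and $u>0$,
\[
\bP\Big(\inf_{n\ge n_0}S_n\le S_{n_0}-C\eps_{n_0}^{(Q-\kappa)/2}-u\ \Big|\ \cF_{n_0}\Big)\le\exp\big(-cu^2\eps_{n_0}^{-(Q-\kappa)}\big).
\]
\end{lemma}

\begin{proof}
Given $\cF_n$, the matrix $X_n(t)$ has the law of $\sqrt{v_n}\,G$. By Lemma \ref{l:Psi} and Fubini's theorem,
\begin{equation}\label{e:sub}
\bE[S_{n+1}^2\mid\cF_n]\ge S_n^2 .
\end{equation}
With $v=V_{n+1}$, we can write
\[
S_{n+1}=v^{-\kappa/4}\,\big\|\big(e^{-w_i(Y_n+X_n)^2/(4v)}\big)_i\big\|_{L^2(I;\ell^2)} .
\]
The function $x\mapsto e^{-x^2/(4v)}$ has Lipschitz constant at most $v^{-1/2}$. By \eqref{e:HW}, $S_{n+1}$ is therefore a function of $X_n\in L^2(I;\bM)$ with Lipschitz constant at most $C\eps_n^{-\kappa/2-1}$. By \eqref{e:CM}, its Lipschitz constant along $\cH_n$ is at most
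\[
\ell_n:=C\eps_n^{(Q-\kappa)/2}.
\]
Put $N_n=S_{n+1}-\bE[S_{n+1}\mid\cF_n]$. Gaussian concentration \eqref{e:conc} gives
\[
\bE[N_n^2\mid\cF_n]\le\ell_n^2,\qquad\bE[e^{-yN_n}\mid\cF_n]\le e^{y^2\ell_n^2/2}\quad(y>0).
\]
The first bound and \eqref{e:sub} imply $\bE[S_{n+1}\mid\cF_n]\ge S_n-\ell_n$. Consequently
\[
S_n\ge S_{n_0}-\sum_{l\ge n_0}\ell_l+\sum_{n_0\le l<n}N_l .
\]
By the second bound and the maximal inequality for the exponential supermartingale, the infimum over $n$ of the last sum is at most $-u$ with conditional probability at most $\exp(-u^2/(2\sum_{l\ge n_0}\ell_l^2))$. The $\ell_l$ decay geometrically because $Q>\kappa$, and the lemma follows.
\end{proof}

Mass that survives at all scales yields a collision set of full dimension. This step is the usual energy method and needs no uniformity in $d$.

\begin{lemma}\label{l:dim}
Almost surely on the event $\{\liminf_nS_n>0\}$, we have $\dimh\cC_k\ge\Delta$.
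\end{lemma}

\begin{proof}
Let $n\ge1$ and $s\ne t$. Let $\xi'$ be a coordinate of $\sum_{l<n}X_l$, and let $\xi'+\xi''$ be the corresponding coordinate of $X$. Given $Y_n(s)$, the matrix $Y_n(t)$ has the law of $M+\sqrt\tau\,G$ for some $M$, where $\tau=\Var(\xi'(t)-r\xi'(s))$. The regression coefficient $r$ lies in $[-1,1]$ by stationarity. By (A2), which holds by Lemma \ref{l:A12},
\[
c\rho(s-t)^2\le\tau+\Var(\xi''(t)-r\xi''(s))\le\tau+4V_n .
\]
Two applications of the upper bound in Lemma \ref{l:Psi} give
\begin{equation}\label{e:two}
\bE\big[\Psi_{V_n}(Y_n(s))\,\Psi_{V_n}(Y_n(t))\big]\le C_d\,\rho(s-t)^{-\kappa}.
\end{equation}

For $0<\alpha<\Delta$, the function $|t|^{-\alpha}\rho(t)^{-\kappa}$ is locally integrable. Indeed, for dyadic $y\le1/2$, the shell $\{y/2<\max_j|t_j|\le y\}$ is covered by $O(\log(1/y))$ of its subsets of the form $\{y^h/4\le\rho(t)\le y^h\}$, with $h\in[H_1,H_N]$. Such a subset has volume at most $C\prod_j\min\{y,y^{h/H_j}\}$. It therefore contributes at most $Cy^{\phi(h)-\alpha}$, where
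\[
\phi(h)=\sum_j\max\{1,h/H_j\}-\kappa h .
\]
The function $\phi$ is affine between consecutive $H_\ell$, and $\min_\ell\phi(H_\ell)=\Delta$ by \eqref{e:Delta}. So $\phi\ge\Delta$ on $[H_1,H_N]$, and the contributions are summable.

By \eqref{e:two} and Fatou's lemma, almost surely
\[
\liminf_n\iint|s-t|^{-\alpha}\nu_n(ds)\nu_n(dt)<\infty .
\]
Along a subsequence the energies, and hence the masses, are bounded. On $\{\liminf S_n>0\}$, a further subsequence converges weakly to a non-zero measure $\nu$ of finite $\alpha$-energy. Since $Y_n\to Y$ uniformly, the density of $\nu_n$ tends to zero uniformly on compact subsets of $I\setminus\cC_k$. Thus $\nu$ is carried by $\cC_k$, and $\dimh\cC_k\ge\alpha$ by Frostman's theorem. Let $\alpha\uparrow\Delta$ along a sequence.
\end{proof}

We can now show that a spectrum that is not spread out almost always has collisions.

\begin{proposition}\label{p:upper}
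For all $d\ge d_0$, $A\in\bM$ and $0<g\le1$,
\[
\bP\Big(\int_I\|Y(t)\|^2dt\le d^3g^2,\ \dimh\cC_k<\Delta\Big)\le2\exp(-cdg^{-Q}).
\]
\end{proposition}

\begin{proof}
Choose $n_0$ with $\eps_{n_0}\le g<2\eps_{n_0}$. The coordinates of $Y-Y_{n_0}$ have variance at most $Cg^2$ and spectral density at most $Cg^{Q+2}$. So $\|Y-Y_{n_0}\|_{L^2(I)}$ has mean at most $Cdg$, and Lipschitz constant at most $Cg^{(Q+2)/2}$ along the Cameron--Martin space. By \eqref{e:conc}, for $d\ge d_0$ it exceeds $d^{3/2}g$ with probability at most $\exp(-cd^3g^{-Q})$. It is therefore enough to bound the probability that $\dimh\cC_k<\Delta$ on the $\cF_{n_0}$-measurable event
\[
\Omega_0=\Big\{\int_I\|Y_{n_0}(t)\|^2dt\le4d^3g^2\Big\}.
\]

On $\Omega_0$ we have $\|Y_{n_0}(t)\|^2\le Cd^3g^2$ for $t$ in a set of measure at least $|I|/2$. For such $t$, at least $3d/4$ eigenvalues of $Y_{n_0}(t)$ lie in $[-Cdg,Cdg]$. These contain at least $d/(2k)$ disjoint blocks of $k$ consecutive eigenvalues, and the lengths of the blocks add up to at most $2Cdg$. Hence at least $d/(4k)$ indices $i$ satisfy $w_i(Y_{n_0}(t))\le Cg$. Since $V_{n_0}\asymp g^2$, we obtain
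\[
S_{n_0}\ge3u\quad\text{on }\Omega_0,\qquad\text{where }u=c\sqrt d\,g^{-\kappa/2}.
\]
For $d\ge d_0$, the term $C\eps_{n_0}^{(Q-\kappa)/2}$ in Lemma \ref{l:mass} is at most $u$. That lemma shows that, on $\Omega_0$, we have $\inf_{n\ge n_0}S_n>u$ except with conditional probability at most
\[
\exp\big(-cu^2g^{-(Q-\kappa)}\big)\le\exp(-cdg^{-Q}).
\]
Lemma \ref{l:dim} completes the proof.
\end{proof}

We now return to a general field satisfying (S).

\begin{proof}[Proof of Theorem \ref{t:main}]
Let $X^\circ$ be the matrix field built from the stationary field in (S). Put $g_*=d^{-2/(Q+2)}$, so that
\[
d^3g_*^2=dg_*^{-Q}=d^\gamma .
\]
On the event in Theorem \ref{t:small}, the spectrum is simple at all times. Since $\|A-D_{g_*}\|^2\le Cd^\gamma$ and $d^2\le d^\gamma$, that theorem and Lemma \ref{l:change} give a constant $C_1$ with
\begin{equation}\label{e:low}
\bP(\cC_2=\emptyset)\ge e^{-C_1d^\gamma}.
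\end{equation}
We have $\cC_k\subset\cC_2$ and $\Delta>0$, so this proves the lower bounds in (i) and (ii).

Write $\mathcal N=\int_I\|Y(t)\|^2dt$. We claim that there are $c_1,x_0>0$ such that, for each fixed $x>0$ and all sufficiently large $d$,
\begin{align}
\bP(\mathcal N>xd^\gamma)&\le\exp(-c_1x\,d^\gamma)\qquad\text{if }x\ge x_0,\label{e:big}\\
\bP(\mathcal N\le xd^\gamma,\ \dimh\cC_k<\Delta)&\le\exp(-c_1x^{-Q/2}d^\gamma).\label{e:smallN}
\end{align}
Suppose first that $X=X^\circ$. Then $\mathcal N^{1/2}$ has mean at most $C(d+\|A\|)\le Cd^{\gamma/2}$. Its Lipschitz constant along the Cameron--Martin space is at most $C$, because $f$ is bounded. So \eqref{e:big} follows from \eqref{e:conc}. The bound \eqref{e:smallN} is Proposition \ref{p:upper} with $g=\sqrt x\,g_*$. Since $d^2=o(d^\gamma)$, Lemma \ref{l:change} transfers both bounds to $X$, with a smaller $c_1$ that does not depend on $x$.

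Adding \eqref{e:big} and \eqref{e:smallN} at $x=x_0$ gives $\bP(\dimh\cC_k<\Delta)\le e^{-cd^\gamma}$. This proves (i). The inequality $\dimh\cC_k\le\Delta$ holds almost surely for $X^\circ$ by Lemma \ref{l:A12} and the result of \cite{SXY} recalled at \eqref{e:Delta}. It then holds for $X$ by equivalence. This proves (ii).

For (iii), choose $x_1\ge x_0$ and $x_2>0$ such that $c_1x_1\ge C_1+2$ and $c_1x_2^{-Q/2}\ge C_1+2$. Dividing \eqref{e:big} and \eqref{e:smallN} by $\bP(\cC_k=\emptyset)$ and using \eqref{e:low}, we get
\[
\bP\big(\mathcal N\notin[x_2d^\gamma,x_1d^\gamma]\ \big|\ \cC_k=\emptyset\big)\le2e^{-2d^\gamma}\le e^{-d^\gamma}.
\]
Finally, $\|Y(t)\|^2=\sum_i\lambda_i(t)^2$ and $\gamma-1=2Q/(Q+2)$.
\end{proof}

\section{Appendix}

\subsection{Gaussian measures}

Let $F$ be a measurable function of a Gaussian vector, with Lipschitz constant $\ell$ along the Cameron--Martin space. Then, for $y\in\bR$,
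\begin{equation}\label{e:conc}
\Var F\le\ell^2,\qquad\bE\,e^{y(F-\bE F)}\le e^{y^2\ell^2/2};
\end{equation}
see \cite{Bogachev,Ledoux}. In particular $\bP(F\ge\bE F+u)\le e^{-u^2/(2\ell^2)}$ for $u>0$.

\begin{lemma}\label{l:drift}
In the setting of Section \ref{s:prelim}, let $h_l$ be $\cF_l$-measurable with values in $\cH_l$. Let $\mathcal G$ be a measurable set of sequences such that $(X_l+h_l)_{l\ge0}\in\mathcal G$ almost surely. Then
\[
\bP\big((X_l)_{l\ge0}\in\mathcal G\big)\ge\exp\Big(-\frac12\sum_l\bE\|h_l\|_{\cH_l}^2\Big).
\]
\end{lemma}

\begin{proof}
Let $\mu$ and $\mu'$ be the laws of $(X_l)$ and $(X_l+h_l)$. Given $\cF_l$, the law of $X_l+h_l$ has relative entropy $\frac12\|h_l\|_{\cH_l}^2$ with respect to the law of $X_l$. By convexity, conditioning only on $(X_n+h_n)_{n<l}$ does not increase the mean of this entropy. The chain rule gives $\operatorname{Ent}(\mu'\mid\mu)\le\frac12\sum_l\bE\|h_l\|_{\cH_l}^2$. Since $\mu'(\mathcal G)=1$, Jensen's inequality gives $\operatorname{Ent}(\mu'\mid\mu)\ge-\log\mu(\mathcal G)$.
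\end{proof}

\begin{lemma}\label{l:change}
Assume (S), and let $X^\circ$ be built from the stationary field in (S). There are $q>1$ and $C$, independent of $d$, such that for all Borel sets $\cA\subset C(I;\bM)$ and all $A,A'\in\bM$,
\[
\bP(A+X\in\cA)\le e^{C(d^2+\|A-A'\|^2)}\,\bP(A'+X^\circ\in\cA)^{1/q}.
\]
The same holds with $X$ and $X^\circ$ interchanged.
\end{lemma}

\begin{proof}
Let $\mu,\mu'$ be the two equivalent scalar laws, in either order. By the Feldman--H\'ajek theorem \cite[Chapter 6]{Bogachev}, in suitable coordinates $\mu=\bigotimes_iN(0,1)$ and $\mu'=\bigotimes_iN(0,1+x_i)$, where $x_i>-1$ and $\sum_ix_i^2<\infty$. For $p>1$ close to $1$,
\[
\int\Big(\frac{d\mu'}{d\mu}\Big)^pd\mu=\prod_i(1+x_i)^{(1-p)/2}\big(1-(p-1)x_i\big)^{-1/2}<\infty,
\]
because the factors are $1+O(x_i^2)$. The matrix fields have at most $d^2$ independent coordinates. So H\"older's inequality proves the lemma when $A=A'$.

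By \eqref{e:f}, the Cameron--Martin space of the stationary field contains $C_c^\infty(\bR^N)$. Hence, on $I$, the constant $A-A'$ is a Cameron--Martin shift of $X^\circ$ of norm at most $C\|A-A'\|$. The Cameron--Martin formula and the Cauchy--Schwarz inequality give
\[
\bP(A+X^\circ\in\cA)\le e^{C\|A-A'\|^2}\,\bP(A'+X^\circ\in\cA)^{1/2}.
\]
Combining the two estimates proves the lemma.
\end{proof}

\subsection{Tubes around the degenerate matrices}

We use the following theorem of Wongkew \cite{Wongkew}. Let $V\subset\bR^n$ be a real algebraic set of codimension at least $\kappa$, defined by polynomials of bounded degree, and let $0<x\le1$. Then the $x$-neighborhood of $V$ meets any unit ball in volume at most $Cx^\kappa$. The constant depends only on $n$ and on the bound for the degree.

\begin{lemma}\label{l:tube}
Let $\Sigma$ be the set of matrices in $\bM$ with an eigenvalue of multiplicity at least $k$. For all $M\in\bM$ and $x,\tau>0$,
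\[
\bP\big(\dist(M+\sqrt\tau\,G,\Sigma)\le x\big)\le C_d\,(x/\sqrt\tau)^\kappa .
\]
\end{lemma}

\begin{proof}
Let $\chi$ be the characteristic polynomial of a matrix in $\bM$. The matrix lies in $\Sigma$ exactly when the resultant of $\chi$ and $\sum_{j=1}^{k-1}y_j\chi^{(j)}$ vanishes identically in $y$. So $\Sigma$ is real algebraic. Its codimension is $\kappa$ by \cite[Sections 2 and 3]{SXY}. The set $(\Sigma-M)/\sqrt\tau$ has the same codimension and is defined by polynomials of the same degrees. If $x\le\sqrt\tau$, apply Wongkew's theorem to this set on a lattice of unit balls, and sum against the Gaussian density. If $x>\sqrt\tau$, the bound is trivial.
\end{proof}

\subsection{Fields with and without condition (S)}

\begin{lemma}\label{l:A12}
A stationary field whose spectral density satisfies \eqref{e:f} satisfies (A1) and (A2).
\end{lemma}

\begin{proof}
Let $r$ be the covariance function and let $t\in I-I$ be non-zero. By \eqref{e:fn},
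\[
r(0)-r(t)\le C\sum_n\eps_n^2\min\Big\{1,\sum_j2^{2n/H_j}t_j^2\Big\}\le C\rho(t)^2 .
\]
Since $f\ge f_n$, we also have, for every $n$,
\[
r(0)\pm r(t)\ge c\eps_n^2\Big(1\pm\prod_j\sinc(2^{n/H_j}t_j)\Big),
\]
where $\sinc x=x^{-1}\sin x$. With the plus sign and $n=0$, this gives $r(0)+r(t)\ge c$. With the minus sign and the least $n\ge0$ such that $\eps_n\le\rho(t)$, it gives $r(0)-r(t)\ge c\rho(t)^2$. The conditional variance in (A2) equals $(r(0)^2-r(t)^2)/r(0)$, so the lemma follows.
\end{proof}

\begin{lemma}\label{l:fbm}
Let $\xi$ be a continuous centered Gaussian field on $\bR^N$ with $\xi(0)=0$ and
\[
\bE(\xi(s)-\xi(t))^2=2\int(1-\cos\langle s-t,\omega\rangle)f_*(\omega)\,d\omega,
\]
where $f_*$ is even and $f_*\asymp\rho^{-Q-2}$. If $0\notin I$, then (S) holds. This includes fractional Brownian motion, for which $f_*(\omega)=c|\omega|^{-N-2H}$.
\end{lemma}

\begin{proof}
Let $S$ be stationary with spectral density $\min\{f_*,1\}$, which satisfies \eqref{e:f}. Let $L$ be an independent field with $L(0)=0$, stationary increments and spectral density $(f_*-1)_+$. This density has bounded support, so $L$ has smooth paths. The field $\xi$ has the law of $S-S(0)+L$.

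Choose $\theta\in C_c^\infty(\bR^N)$ with $\theta=1$ on $I$ and $\theta(0)=0$. Given $S(0)$ and $L$, the field $S$ is Gaussian, and its Cameron--Martin space contains every function in $C_c^\infty(\bR^N)$ that vanishes at $0$. In particular it contains $\theta\,(L-S(0))$. So $S+\theta\,(L-S(0))$ and $S$ have equivalent conditional laws, and hence equivalent laws. On $I$, the former field equals $S-S(0)+L$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:example}]
Assouad's theorem \cite{Assouad} says that, for $0<H<1$, a bounded interval with the metric $|s-t|^H$ has a bi-Lipschitz embedding into a Euclidean space. Applying it in each coordinate, we get a map $F:I\to\bR^m$ with $|F(s)-F(t)|\asymp\rho(s-t)$. Put
\[
\xi(t)=\zeta_0+\sum_{j=1}^m\zeta_jF_j(t),
\]
where the $\zeta_j$ are independent standard Gaussian variables. Condition (A1) is clear. Since $F$ is bounded,
\[
\Var(\xi(t)\mid\xi(s))=\min_r\big\{(1-r)^2+|F(t)-rF(s)|^2\big\}\ge c\,|F(t)-F(s)|^2,
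\]
which is (A2).

Here $X(t)=G_0+\sum_jF_j(t)G_j$, where the $G_j/\sqrt2$ are independent standard Gaussian vectors in $\bM$. Fix $\delta>0$ with $\delta(1+\sum_j\sup_I|F_j|)\le1/4$. Suppose that $\|G_0-D_{1/d}\|\le\delta/d$ and that $\|G_j\|\le\delta/d$ for $1\le j\le m$. By Weyl's inequality, $X(t)$ then has simple spectrum for every $t\in I$. This event contains a cube of side $\delta/d^2$ in dimension at most $(m+1)d^2$, on which the Gaussian density is at least $e^{-Cd^2}$. Its probability is therefore at least $\exp(-Cd^2\log d)$.
\end{proof}

\end{document}
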